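\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Pn}{\widehat{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Variance-Sensitive Generalization Bounds for\\
Online Algorithms on Slowly Mixing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal and Duchi bound the excess risk of a stable online algorithm on
weakly $\phi$-mixing data by its regret, plus terms that grow with a lag
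$\tau$ and with the range of the loss. Under the same hypotheses we replace
the lag by $\sum_{k<\tau}\phi(k)$ and, at the price of a factor
$\log\log n$, the range by the second moment of the excess loss. The bound
is dimension-free. It gives fast rates under a Bernstein condition, and
apart from that factor these are optimal for every mixing profile. In
dimension $d$ we remove both the factor and the need for stability: any
low-regret algorithm, run long enough on a resampling of the data, has
excess risk of order $\frac mn\sum_{k<n/m}\phi(k)$, where
$m=d+\log(1/\delta)\le n$, and no estimator does better. For linear
prediction with $\phi(k)\asymp k^{-\theta}$, this improves the exponent of
convergence from $\theta/(1+\theta)$ to the optimal $\min\{\theta,1\}$.
\end{abstract}

\section{Introduction}

A regret bound describes the losses an online algorithm has already seen.
When the samples are independent, it also controls the risk on new
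data~\cite{CCG}, and Freedman's inequality~\cite{Freedman} turns logarithmic
regret into a fast rate whenever the variance of the excess loss is
controlled by its mean~\cite{KT}. We ask how much of this survives when the
samples are dependent and the dependence decays slowly.

Our starting point is the main theorem of Agarwal and
Duchi~\cite[Theorem 2]{AD}. Suppose an algorithm has regret $\Reg_n$ on
$G$-Lipschitz convex losses over a set of diameter $R$, and its stability
bounds sum to $K$. For a weakly $\phi$-mixing source and any lag $\tau$, they
show that with probability $1-\delta$ its averaged iterate has excess risk
at most
\begin{equation}\label{eq:AD}
\frac{\Reg_n}{n}+O\bigg(\frac{\tau GK}{n}
+GR\sqrt{\frac{\tau\log(e\tau/\delta)}{n}}+GR\,\phi(\tau)\bigg).
\end{equation}
They also give faster rates for strongly convex risks, and for linear
prediction with a well-conditioned design. Each bound charges all of the
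first $\tau$ lags as if they were completely dependent. If
$\phi(k)\asymp k^{-\theta}$, even the fast rates are therefore only
$n^{-\theta/(1+\theta)}$.

Later work has relaxed other aspects of this result. Ab\'el\`es, Clerico and
Neu~\cite{ACN} avoid stability by running $\tau$ interleaved copies of the
algorithm, which again multiplies a logarithmic regret by $\tau$.
Chatterjee, Mukherjee and Sethi~\cite{CMS} treat batch learners, with
deviations of order $n^{-1/2}$. For Lipschitz convex losses, Ma et
al.~\cite{Ma} give the exponent $\min\{1/2,\theta/(1+\theta)\}$ for
mini-batch gradient descent with a tuned batch size. The closest fast rate
we know is due to Alquier, Li and Wintenberger~\cite{ALW}. They obtain
$d\log n/n$ for a Gibbs estimator under the classical, stronger form of
$\phi$-mixing, assuming Samson's condition
$\sum_k\sqrt{\phi(k)}<\infty$~\cite{Samson}, that is, $\theta>2$. For the
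square loss and $\beta$-mixing data, Ziemann et al.~\cite{Ziemann} remove the
mixing time from the leading term, after a burn-in and under a
norm-equivalence condition.

We show that the right measure of dependence is the \emph{sum} of the mixing
coefficients. Theorem~\ref{thm:main} strengthens~\eqref{eq:AD} with no new
hypotheses: this sum replaces $\tau$, and the deviation scales with the
second moment of the excess loss. Theorem~\ref{thm:strong} treats strongly
convex risks, where the bias also drops from $\phi(\tau)$ to $\phi(\tau)^2$.
In finite dimension, Theorem~\ref{thm:resample} needs no stability, no
conditioning of the design, and no knowledge of $\phi$.
Theorem~\ref{thm:lower} matches it up to a universal constant, for every
profile $\phi$ and all $n$, $d$ and $\delta<1/16$. For
$\phi(k)\asymp k^{-\theta}$ the rates compare as follows, up to logarithms.
\begin{center}
\begin{tabular}{lll}
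Setting & Agarwal and Duchi & This paper\\ \hline
Convex, $\Reg_n,K=O(\sqrt n)$ & $n^{-\theta/(2+2\theta)}$
 & $n^{-\min\{\theta,1\}/2}$\\
Strongly convex, $\Reg_n,K=O(\log n)$ & $n^{-\theta/(1+\theta)}$
 & $n^{-\min\{2\theta/(1+\theta),1\}}$\\
Bernstein condition, $\Reg_n,K=O(M)$ & no fast rate
 & $(M/n)^{\min\{\theta,1\}}$, optimal\\
Linear prediction in $\R^d$ & $(d/n)^{\theta/(1+\theta)}$
 & $(d/n)^{\min\{\theta,1\}}$, optimal
\end{tabular}
\end{center}
The first row applies to every stable algorithm. For $\theta<1$ it is slower
than the rate of the tuned method in~\cite{Ma}, and our main contribution
lies in the other three rows.

The proofs rest on two inequalities. The first is a Freedman inequality for
slowly changing functions of a mixing process. It starts from Gordin's
martingale approximation~\cite{Gordin}, used as in the perturbed test
function method~\cite{KY}, and adds a convex potential for each dyadic level
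of the loss. The second is a Bernstein inequality for a fixed function, with
$\sum_k\phi(k)$ and no logarithmic loss. Sums of mixing coefficients appear
earlier in Rio's Hoeffding inequality~\cite{Rio}, which involves the range
of the function, and in Viennet's variance inequality~\cite{Viennet}, which
involves a weighted second moment. Ours involves the ordinary second moment,
which is what fast rates require.

\section{Setup and Assumptions}

The samples $x_1,x_2,\ldots$ lie in a standard Borel space $\X$. Let
$\F_t=\sigma(x_1,\ldots,x_t)$, with $\F_0$ trivial, and let $P^s_{[t]}$ be the
law of $x_s$ given $\F_t$. For a signed measure $\nu$ we write
$\nu g=\int g\,d\nu$ and $\norm{\nu}=\sup_{|g|\le1}\nu g$. The letter $C$
denotes universal constants. We use the weak mixing condition of~\cite{AD},
which constrains one future sample at a time and does not require
stationarity.

\begin{assumption}[Weak $\phi$-mixing]\label{as:mix}
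There are a probability measure $\Pi$ and a non-increasing sequence
$\phi(k)\in[0,2]$ such that $\norm{P^{t+k}_{[t]}-\Pi}\le\phi(k)$ almost
surely for all $t\ge0$ and $k\ge1$.
\end{assumption}

Set $\phi(0)=2$. For real $b,m>0$ and sample size $n$, define
\[
\Phi(b)=\int_0^b\phi(\lfloor u\rfloor)\,du,
\qquad \psi(m)=\frac mn\,\Phi\Big(\frac nm\Big).
\]
For an integer $\tau\ge1$ we have
$\Phi(\tau)=\sum_{k=0}^{\tau-1}\phi(k)\in[2,2\tau]$. The quantity $\psi(m)$ is
the average of $\phi$ over the first $n/m$ lags. Thus $\psi$ is
non-decreasing, and
\begin{equation}\label{eq:psi}
\psi(cm)\le c\,\psi(m)\ \ (c\ge1),\qquad
\psi(m)\ge2\min\{m/n,1\},\qquad \psi(m)\ge\phi(\lceil n/m\rceil).
\end{equation}
If $\phi(k)\asymp k^{-\theta}$ and $m\le n$, then
$\psi(m)\asymp(m/n)^{\min\{\theta,1\}}$, with an extra factor $\log(en/m)$
when $\theta=1$.

\begin{assumption}[Lipschitz convex losses]\label{as:lip}
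The set $\W$ is a compact convex subset of a normed space, with diameter at
most $R$. The loss $F(w;x)$ is bounded and measurable, and it is convex and
$G$-Lipschitz in $w\in\W$ for every $x$.
\end{assumption}

Both assumptions are in force throughout. The risk is $f(w)=\Pi F(w;\cdot)$.
For a fixed comparator $w^*\in\W$, the excess loss is
$h_w=F(w;\cdot)-F(w^*;\cdot)$, so that $|h_w|\le GR$. Our fast rates use the
following standard condition~\cite{BM}.

\begin{assumption}[Bernstein condition]\label{as:bern}
The point $w^*$ minimizes $f$, and $\Pi h_w^2\le V(f(w)-f(w^*))$ for all
$w\in\W$.
\end{assumption}

It holds when $f$ is strongly convex, when $F\ge0$ and $f(w^*)=0$, and for
the linear prediction problems of Section~\ref{sec:linear}.

An online algorithm plays $\F_{t-1}$-measurable points $w(t)\in\W$. If it is
randomized, we condition on its random seed. We let $\Reg_n$ be any upper
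bound, possibly random, on $\sum_{t=1}^n h_{w(t)}(x_t)$, and we put
\[
K_n=\sum_{t=1}^{n-1}\norm{w(t+1)-w(t)},\qquad
\mathcal E_n=\frac1n\sum_{t=1}^n\big(f(w(t))-f(w^*)\big),\qquad
\widehat w_n=\frac1n\sum_{t=1}^n w(t).
\]
By convexity, $f(\widehat w_n)-f(w^*)\le\mathcal E_n$. The stability
assumption of~\cite{AD} is a deterministic bound on each term of $K_n$. Our
bounds involve only the observed value of $K_n$.

\section{Variance-sensitive bounds for convex losses}

We prove two deviation inequalities for general sequences of functions and
then apply them to the excess losses of the algorithm. The idea is to keep
track of the total amount by which the past predicts that the next samples
will depart from $\Pi$. This amount is at most $\Phi(\tau)$, and adding it to
the observed sum produces a martingale.

Fix an integer $\tau\ge1$ and write $\Phi=\Phi(\tau)$. Define signed measures
by
\[
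\Delta_tg=\Pi g-g(x_t),\qquad
H_t=\sum_{k=1}^{\tau-1}\big(\Pi-P^{t+k}_{[t]}\big),\qquad
Z_t=\Pi-P^{t-1+\tau}_{[t-1]}.
\]
Then $\norm{\Delta_t}\le2$, $\norm{H_t}\le\Phi-2$ and
$\norm{Z_t}\le\phi(\tau)$. For every bounded $\F_{t-1}$-measurable random
function $g$, the tower property gives
\begin{equation}\label{eq:gordin}
\E[(\Delta_t+H_t)g\mid\F_{t-1}]=(H_{t-1}+Z_t)g.
\end{equation}
In the next two results, $h_1,\ldots,h_n$ are random functions on $\X$, with
$h_t$ being $\F_{t-1}$-measurable and $|h_t|\le B$. We set $h_0=h_1$ and
$h_{n+1}=h_n$. We assume $\norm{h_{t+1}-h_t}_\infty\le\kappa_t$, where
$\kappa_t$ is $\F_t$-measurable and $\kappa_0=\kappa_n=0$, and we write
$\kappa=\sum_t\kappa_t$.

\begin{lemma}\label{lem:first}
Suppose $|h_t|\le B_t\le B$, with $B_t$ being $\F_{t-1}$-measurable, and let
$0<\eta\le1/(2\Phi B)$. With probability at least $1-\delta$,
\[
\sum_{t=1}^n\Delta_th_t\le
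2\eta\Phi\sum_{t=1}^nB_t|\Delta_th_t|+\frac{\log(3/\delta)}{\eta}
+2(\Phi-2)\kappa+2\phi(\tau)\sum_{t=1}^nB_t.
\]
\end{lemma}

\begin{proof}
Put $y_t=\eta\Delta_th_t$ and $u_t=\eta H_th_t$, so that
$|y_t|+|u_t|\le\eta\Phi B_t\le1/2$. By the mean value theorem,
\[
\log(1+u_t+y_t)-\log(1+u_t)\ge y_t-2\eta\Phi B_t|y_t|.
\]
Let $e_t=\phi(\tau)B_t+(\Phi-2)\kappa_{t-1}$, which is
$\F_{t-1}$-measurable. From~\eqref{eq:gordin} and $1+u_{t-1}\ge1/2$,
\[
\E[1+u_t+y_t\mid\F_{t-1}]\le1+u_{t-1}+\eta e_t\le(1+u_{t-1})\exp(2\eta e_t).
\]
These two inequalities show that
\[
(1+u_t)\exp\Big(\sum_{s=1}^t\big(y_s-2\eta\Phi B_s|y_s|-2\eta e_s\big)\Big)
\]
is a supermartingale. Its initial value is at most $3/2$, and $1+u_n\ge1/2$.
The exponential at time $n$ therefore has mean at most $3$, and Markov's
inequality gives the claim.
\end{proof}

The lemma involves $B_t|\Delta_th_t|$. This behaves like a second moment when
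the nonzero values of $h_t$ all have comparable size, but in general it is
much larger. The next result handles all sizes together. Let
\[
J=\lceil\log_4n\rceil,\qquad \Lambda=\log(6J+7),\qquad z=\log(6/\delta),
\]
so that $\Lambda$ is of order $\log\log n$.

\begin{proposition}\label{prop:freedman}
For $0<\eta\le1/B$, with probability at least $1-\delta$,
\[
\sum_{t=1}^n\Delta_th_t\le\eta\sum_{t=1}^n\Pi h_t^2
+\frac{300\,\Phi\Lambda z}{\eta}+4(\Phi-2)\kappa+3nB\phi(\tau).
\]
\end{proposition}

\begin{proof}
By scaling, take $B=1$. Let $\V=\{\pm2^{-i}:0\le i\le J\}$. For $v\in\V$, let
$\chi_v$ be the function on $[-1,1]$ that equals $1$ at $v$, vanishes at the
other points of $\V\cup\{0\}$, and is linear between consecutive points. Then
$\chi_v\ge0$, $\sum_v\chi_v\le1$ and $\sum_vv\chi_v(a)=a$. Checking each
interval between consecutive points gives
\begin{equation}\label{eq:hats}
\sum_vv^2\chi_v(a)\le2a^2+\frac1n,\qquad
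\sum_vv^2|\chi_v(a)-\chi_v(a')|\le3|a-a'|.
\end{equation}
Let $\nu_t=\Delta_t+H_t-H_{t-1}-Z_t$, so $\norm{\nu_t}\le2\Phi$, and define
\[
y_{t,v}=H_{t-1}(\chi_v\circ h_t),\qquad m_{t,v}=\nu_t(\chi_v\circ h_t),\qquad
\omega_{t,v}=\frac{\Phi}{|\V|}+|y_{t,v}|+|m_{t,v}|.
\]
The $y_{t,v}$ are $\F_{t-1}$-measurable, and by~\eqref{eq:gordin} the
$m_{t,v}$ are martingale differences. Since $\sum_v\chi_v\le1$, we have
$\sum_v|y_{t,v}|\le\Phi-2$ and $\sum_v|m_{t,v}|\le2\Phi$, and hence
$\sum_v\omega_{t,v}\le4\Phi$.

Define $U\ge0$ by $U(0)=U'(0)=0$ and $U''(y)=1/(\Phi/|\V|+|y|)$. On
$[-3\Phi,3\Phi]$ we have $|U'|\le\log(1+3|\V|)=\Lambda$. Taylor's theorem
gives
\begin{equation}\label{eq:taylor}
U(y_{t,v}+m_{t,v})-U(y_{t,v})-U'(y_{t,v})m_{t,v}
\ge\frac{m_{t,v}^2}{2\omega_{t,v}}.
\end{equation}
Set $\rho=\eta/(256\Phi\Lambda)$ and $\gamma=32\rho^2\Phi$, so that
$\gamma\Lambda=\rho\eta/8\le\rho$. Consider the martingale differences
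\[
N_t=\sum_v\big(\rho v-\gamma v^2U'(y_{t,v})\big)m_{t,v}.
\]
We have $|N_t|\le2\rho\sum_v|v|\,|m_{t,v}|\le1/2$. By Cauchy--Schwarz,
$N_t^2\le\frac\gamma2\sum_vv^2m_{t,v}^2/\omega_{t,v}$. We now use
$\log(1+a)\ge a-a^2$ for $|a|\le1/2$, as in~\cite{CMSt}. Together
with~\eqref{eq:taylor}, it gives
\[
\log(1+N_t)\ge\rho\,\nu_th_t-\gamma Q_t,\qquad
Q_t=\sum_vv^2\big(U(y_{t,v}+m_{t,v})-U(y_{t,v})\big).
\]
The product $\prod_t(1+N_t)$ is positive with mean one. So with probability
at least $1-\delta/2$,
\begin{equation}\label{eq:bet}
\sum_t\nu_th_t\le\frac z\rho+\frac{\eta}{8\Lambda}\sum_tQ_t.
\end{equation}

The sum of the $Q_t$ nearly telescopes. Indeed,
\[
y_{t,v}+m_{t,v}-y_{t+1,v}
=(\Delta_t-Z_t)(\chi_v\circ h_t)+H_t(\chi_v\circ h_t-\chi_v\circ h_{t+1}).
\]
By~\eqref{eq:hats},
\[
\sum_vv^2|y_{t,v}+m_{t,v}-y_{t+1,v}|
\le2\Pi h_t^2+2h_t(x_t)^2+\frac2n+\phi(\tau)+3(\Phi-2)\kappa_t.
\]
Using $|U'|\le\Lambda$, $U\ge0$ and $\sum_vU(y_{n+1,v})\le\Lambda(\Phi-2)$, we
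obtain
\[
\frac1\Lambda\sum_tQ_t\le
\Phi+2\sum_t\big(\Pi h_t^2+h_t(x_t)^2\big)+n\phi(\tau)+3(\Phi-2)\kappa.
\]
Next apply Lemma~\ref{lem:first} to the functions $-h_t^2$, with $B_t=1$,
parameter $1/(4\Phi)$, and $2\kappa$ in place of $\kappa$. Since
$|\Delta_th_t^2|\le\Pi h_t^2+h_t(x_t)^2$, with probability at least
$1-\delta/2$,
\[
\sum_th_t(x_t)^2\le3\sum_t\Pi h_t^2+8\Phi z+8(\Phi-2)\kappa+4n\phi(\tau).
\]
On this event,
\[
\frac1\Lambda\sum_tQ_t\le
8\sum_t\Pi h_t^2+17\Phi z+19(\Phi-2)\kappa+9n\phi(\tau).
\]
Finally, summation by parts gives
\[
\sum_t\Delta_th_t\le\sum_t\nu_th_t+(\Phi-2)(2+\kappa)+n\phi(\tau).
\]
Combining the last two displays with~\eqref{eq:bet} proves the result.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Fix an online algorithm, a comparator $w^*\in\W$, an integer $\tau\ge1$ and
$0<\eta\le1/(GR)$. Let $\sigma_n^2=\frac1n\sum_{t=1}^n\Pi h_{w(t)}^2$. Each of
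the following holds with probability at least $1-\delta$:
\begin{align}
\mathcal E_n&\le\frac{\Reg_n}{n}+4GR\sqrt{\frac{\Phi(\tau)z}{n}}
+\frac{2(\Phi(\tau)-2)GK_n}{n}+2GR\,\phi(\tau),\label{eq:range}\\
\mathcal E_n&\le\frac{\Reg_n}{n}+\eta\sigma_n^2
+\frac{300\,\Phi(\tau)\Lambda z}{\eta n}
+\frac{4(\Phi(\tau)-2)GK_n}{n}+3GR\,\phi(\tau).\label{eq:var}
\end{align}
\end{theorem}

\begin{proof}
Take $h_t=h_{w(t)}$, $B=GR$ and $\kappa=GK_n$. Then
\begin{equation}\label{eq:basic}
n\mathcal E_n\le\Reg_n+\sum_t\Delta_th_t,
\end{equation}
and Proposition~\ref{prop:freedman} gives~\eqref{eq:var}. If $\Phi z\le n$,
then~\eqref{eq:range} follows from Lemma~\ref{lem:first} with $B_t=B$ and
parameter $\sqrt{z/(\Phi n)}/(2B)$, because $|\Delta_th_t|\le2B$. If
$\Phi z>n$, it follows from $|\Delta_th_t|\le2B$ alone.
\end{proof}

Since $\Phi(\tau)\le2\tau$, the bound~\eqref{eq:range} implies~\eqref{eq:AD}.
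When $\phi$ is summable we may take $\tau$ as large as we like, and dependence
then costs only a constant factor. The bound~\eqref{eq:var} gives fast rates
without strong convexity.

\begin{corollary}\label{cor:fast}
Let Assumption~\ref{as:bern} hold and suppose $K_n\le MR$ for a constant $M$.
With probability at least $1-\delta$,
\[
f(\widehat w_n)-f(w^*)\le\frac{2\Reg_n}{n}+C(V+GR)\,\psi(M+\Lambda z).
\]
\end{corollary}

\begin{proof}
Let $m=M+\Lambda z$. If $m>n$, the claim follows from $\psi(m)=2$ and
$\Reg_n\ge-nGR$. Otherwise use~\eqref{eq:var} with $\eta=1/(2V+2GR)$ and
$\tau=\lceil n/m\rceil$. Then $\eta\sigma_n^2\le\mathcal E_n/2$,
$\Phi(\tau)m/n\le2\psi(m)$ and $\phi(\tau)\le\psi(m)$.
\end{proof}

We show after Theorem~\ref{thm:lower} that this rate is optimal for every
$\phi$, apart from the factor $\Lambda$ that multiplies $z$.

\section{Bounds for strongly convex risks}

When the risk is strongly convex, the range of $h_w$ shrinks as $w$
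approaches the minimizer. Lemma~\ref{lem:first} then suffices, so the factor
$\Lambda$ disappears. The bias from lags beyond $\tau$ shrinks with the range
as well.

\begin{theorem}\label{thm:strong}
Suppose $f(w)-f(w^*)\ge\frac\lambda2\norm{w-w^*}^2$ on $\W$, as holds when $f$
is $\lambda$-strongly convex with minimizer $w^*$. For any online algorithm
and any integer $\tau\ge1$, with probability at least $1-\delta$,
\[
f(\widehat w_n)-f(w^*)\le\frac{2\Reg_n}{n}+\frac{4(\Phi(\tau)-2)GK_n}{n}
+\frac{64G^2\Phi(\tau)z}{\lambda n}+\frac{16G^2\phi(\tau)^2}{\lambda}.
\]
\end{theorem}

\begin{proof}
Let $r_t=\norm{w(t)-w^*}$. Since $\lambda r_t^2/2\le Gr_t$, we have
$r_t\le2G/\lambda$. Apply Lemma~\ref{lem:first} to $h_t=h_{w(t)}$ with
$B_t=Gr_t$, $B=2G^2/\lambda$ and $\eta=\lambda/(32\Phi G^2)$. We have
\[
2\eta\Phi B_t|\Delta_th_t|\le\frac{\lambda r_t^2}{8},\qquad
2\phi(\tau)B_t\le\frac{\lambda r_t^2}{8}+\frac{8G^2\phi(\tau)^2}{\lambda},
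\qquad \sum_t\frac{\lambda r_t^2}{4}\le\frac{n\mathcal E_n}{2}.
\]
Substituting in~\eqref{eq:basic} and rearranging gives the result.
\end{proof}

For example, online gradient descent with steps $1/(\lambda t)$ on
$\lambda$-strongly convex losses in Euclidean space has both $\Reg_n$ and
$GK_n$ of order $(G^2/\lambda)\log n$~\cite{HAK}. Its excess risk is thus
$O((\log n+z)/n)$ for every summable $\phi$. If $\phi(k)=O(k^{-\theta})$ with
$\theta<1$, the choice $\tau\asymp(n/\log n)^{1/(1+\theta)}$ gives the rate
$(\log n/n)^{2\theta/(1+\theta)}$ at fixed confidence, which doubles the
exponent of~\cite{AD}.

\section{Linear prediction and other finite-dimensional problems}
\label{sec:linear}

In linear prediction, algorithms with logarithmic regret may take large steps
in directions that the data rarely visit, so $K_n$ need not be small. We show
that for $\W\subset\R^d$ the dimension can take the place of $K_n$, provided
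the data are stored and presented in random order. We need the following
Bernstein inequality, which is proved in Appendix~\ref{app}. Write $\Pn$ for
the empirical measure of $x_1,\ldots,x_n$.

\begin{proposition}\label{prop:bernstein}
For every bounded measurable $h$ and every $u\ge1$, with probability at least
$1-e^{-u}$,
\[
|\Pn h-\Pi h|\le C\Big(\sqrt{\psi(u)\,\Pi h^2}+\psi(u)\norm{h}_\infty\Big).
\]
\end{proposition}

The procedure is as follows. Draw $N\ge n$ indices $i_1,\ldots,i_N$
independently and uniformly from $\{1,\ldots,n\}$. Run any online algorithm
on $x_{i_1},\ldots,x_{i_N}$, and output the average $\widehat w_N$ of its
iterates. Let $\Reg_N$ bound its regret against $w^*$ on that sequence.

\begin{theorem}\label{thm:resample}
Let $\W\subset\R^d$ and let Assumption~\ref{as:bern} hold. With probability
at least $1-\delta$,
\[
f(\widehat w_N)-f(w^*)\le\frac{32\,\Reg_N}{N}
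+C(V+GR)\,\psi\big(d+\log(1/\delta)\big).
\]
\end{theorem}

\begin{proof}
Put $B=GR$, $V'=V+B$, $m=d+\log(1/\delta)$ and $\gamma=\psi(m)$. As in
Corollary~\ref{cor:fast}, we may assume $m\le n$.

Following Carmon, Livni and Yehudayoff~\cite{CLY}, we split the excess loss
into a linear part and a nonnegative part. Extend each loss to a convex
$G$-Lipschitz function on $\R^d$ by
$u\mapsto\min_{w\in\W}\{F(w;x)+G\norm{u-w}\}$. By optimality, the extended
risk has a subgradient $g$ at $w^*$ with $\ip{g}{w-w^*}\ge0$ on $\W$. Every
subgradient of a finite expectation of convex functions on $\R^d$ is the
expectation of a measurable selection of subgradients~\cite{Bertsekas}. So
$g=\Pi\xi$, where $\xi(x)\in\partial F(w^*;x)$ for every $x$. (On the
exceptional null set, use any measurable selection.) Define
\[
a_w(x)=\ip{\xi(x)}{w-w^*},\qquad D_w=h_w-a_w,\qquad
\varepsilon_w=f(w)-f(w^*).
\]
Then $|a_w|\le B$, $\Pi a_w\ge0$ and $0\le D_w\le2B$. In particular,
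\begin{equation}\label{eq:avar}
\Pi a_w^2\le2\Pi h_w^2+4B\,\Pi D_w\le4V'\varepsilon_w.
\end{equation}
We claim that with probability at least $1-\delta/2$, for all $w\in\W$,
\begin{gather}
|\Pn a_w-\Pi a_w|\le C\big(\sqrt{\gamma\,\Pi a_w^2}+B\gamma\big),\qquad
\Pn a_w^2\le C(\Pi a_w^2+B^2\gamma),\label{eq:lin}\\
\Pi D_w\le8\Pn D_w+CB\gamma.\label{eq:breg}
\end{gather}

For~\eqref{eq:lin}, consider the norm
$\norm{v}_\circ=(\Pi\ip{\xi}{v}^2)^{1/2}+G\sqrt\gamma\,\norm{v}$ on $\R^d$. Its
unit sphere has a $1/2$-net with at most $5^d$ points. For each $v$ in the
net, apply Proposition~\ref{prop:bernstein} with $u=Cm$ to $\ip{\xi}{v}$ and
to $\ip{\xi}{v}^2$. By~\eqref{eq:psi} and a union bound, with probability at
least $1-\delta/4$ all net points satisfy
\[
|(\Pn-\Pi)\ip{\xi}{v}|\le C\sqrt\gamma,\qquad (\Pn\ip{\xi}{v}^2)^{1/2}\le C.
\]
Both left sides are seminorms in $v$, so the bounds extend to the whole
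sphere with a factor $2$. Homogeneity gives~\eqref{eq:lin}.

For~\eqref{eq:breg}, let $s_j=2^{-j}B$ for $j\ge0$. Take a $2^{-j}R/8$-net of
$\W$ with at most $(1+2^{j+4})^d$ points. For each of its points $v$, apply
Proposition~\ref{prop:bernstein} with $u=C(j+1)m$ to the indicator of
$A_{j,v}=\{D_v>3s_j/4\}$. With probability at least $1-\delta/4$, for all $j$
and $v$,
\[
\Pi(A_{j,v})\le2\Pn(A_{j,v})+C(j+1)\gamma.
\]
Since $D_w$ is $2G$-Lipschitz in $w$, each $w$ has a net point $v$ with
$\{D_w>s_j\}\subset A_{j,v}\subset\{2D_w>s_j\}$. Hence
\[
\Pi(D_w>s_j)\le2\Pn(2D_w>s_j)+C(j+1)\gamma.
\]
Multiply by $s_j$ and sum over $j$. The sum $\sum_js_j\mathbf 1\{a>s_j\}$ is at
least $a$ for $a\in[0,2B]$ and at most $2a$ for all $a\ge0$, so we
obtain~\eqref{eq:breg}.

Now let $\eta=c/V'$, where $c\le1/8$ is a small universal constant. Using
$h_w^2\le2a_w^2+4BD_w$ and then~\eqref{eq:avar}--\eqref{eq:breg}, we find that
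for all $w$,
\begin{align}
\Pn h_w-\eta\Pn h_w^2
&\ge\Pn a_w-2\eta\Pn a_w^2+\tfrac12\Pn D_w\nonumber\\
&\ge\frac{\varepsilon_w}{16}-C\sqrt{V'\gamma\varepsilon_w}
-Cc\,\varepsilon_w-CB\gamma
\ \ge\ \frac{\varepsilon_w}{32}-CV'\gamma.\label{eq:offset}
\end{align}
Given the data, the resampled points are independent with law $\Pn$. Because
$e^{-a}\le1-a+a^2$ for $|a|\le1$, the variable
\[
\exp\Big(\eta\sum_{t=1}^N
\big(\Pn h_{w(t)}-\eta\Pn h_{w(t)}^2-h_{w(t)}(x_{i_t})\big)\Big)
\]
has mean at most one. So with probability at least $1-\delta/2$,
\[
\sum_{t=1}^N\big(\Pn h_{w(t)}-\eta\Pn h_{w(t)}^2\big)
\le\Reg_N+\frac{\log(2/\delta)}{\eta}.
\]
Combine this with~\eqref{eq:offset}, the bound
$\log(2/\delta)/N\le m/n\le\gamma$, and the convexity of $f$.
\end{proof}

If the algorithm has sublinear worst-case regret, the first term can be made
as small as we wish by increasing $N$. For linear prediction a nearly linear
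$N$ is enough.

\begin{corollary}\label{cor:linear}
Let $F(w;(x,y))=\ell(y,\ip{x}{w})$, with $x$ in a bounded subset of $\R^d$.
Suppose each $\ell(y,\cdot)$ is $L$-Lipschitz and $\lambda$-strongly convex on
an interval containing all predictions. Run the exponentially weighted
algorithm of~\cite{HAK} on $N=\lceil n\log(en)\rceil$ resampled points. With
probability at least $1-\delta$,
\[
f(\widehat w_N)-\min_{w\in\W}f(w)
\le C\,\frac{L^2}{\lambda}\,\psi\big(d+\log(1/\delta)\big).
\]
\end{corollary}

\begin{proof}
Restrict to the span of the features and use the norm
$\norm{v}=\sup_x|\ip{x}{v}|$. Then $G=L$. The slope of $\ell(y,\cdot)$ stays in
$[-L,L]$ and grows at rate at least $\lambda$, so we may take $R=2L/\lambda$.
If $w^*$ minimizes $f$, then
\[
f(w^*)\le f\Big(\frac{w+w^*}{2}\Big)
\le\frac{f(w)+f(w^*)}{2}-\frac\lambda8\Pi\ip{x}{w-w^*}^2,
\]
so Assumption~\ref{as:bern} holds with $V=4L^2/\lambda$. The losses are
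$\alpha$-exp-concave with $\alpha=\lambda/L^2$. On any $N$ such losses the
algorithm has regret at most $(d/\alpha)(1+\log(N+1))$~\cite{HAK}. Thus
$\Reg_N/N\le CL^2d/(\lambda n)$. For $d\le n$ the claim follows from
Theorem~\ref{thm:resample} and~\eqref{eq:psi}. For $d>n$ it holds because the
excess risk is at most $GR$.
\end{proof}

This covers least squares and logistic regression on bounded domains. Unlike
\cite[Theorem 6]{AD}, it does not involve the smallest eigenvalue of the
covariance. For summable $\phi$ it gives the rate $(d+\log(1/\delta))/n$ known
for independent data~\cite{PZ}. Our last theorem shows that $\psi$ is the
correct rate for every profile, even in noiseless least squares.

\begin{theorem}\label{thm:lower}
Let $\phi$ be any non-increasing sequence in $[0,2]$ with $\phi(0)=2$. Let
$n,d\ge1$ and $\delta<1/16$. Take $\W=[-1,1]^d$ with the supremum norm, and
$F(w;(x,y))=\frac12(y-\ip{x}{w})^2$ on
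$\X=\{(0,0)\}\cup\{(e_j,\pm1):1\le j\le d\}$. For every estimator $\widehat w$
based on $n$ samples there is a stationary process, satisfying
Assumptions~\ref{as:mix}--\ref{as:bern} with $G=R=V=2$, such that with
probability greater than $\delta$,
\[
f(\widehat w)-f(w^*)\ge2^{-10}\,\psi\big(d+\log(1/\delta)\big).
\]
\end{theorem}

\begin{proof}
Let $u=\log(1/\delta)$ and $q=\min\{\max\{d,u\}/(4n),\,1/2\}$. We use a hidden
Markov chain consisting of an age $a_t\ge0$ and a type
$j_t\in\{0,\ldots,d\}$. At each step it is refreshed with probability $q$: the
age becomes $0$, and the new type is $0$ with probability $1/2$ and otherwise
uniform on $\{1,\ldots,d\}$. Without a refresh, the age increases by one and
the type is kept. We start the chain in its stationary law, under which age
and type are independent and the age equals $k$ with probability $q(1-q)^k$.

Fix $s\in\{\pm1\}^d$, and let $U_t$ be independent uniform variables on
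$[0,1]$. The sample at time $t$ is $(e_{j_t},s_{j_t})$ if $j_t\ne0$ and
$U_t\le\phi(a_t)/2$. Otherwise it is $(0,0)$.

To verify mixing, condition on everything up to time $t$. Couple the chain
with a stationary copy that uses the same refreshes, new types and uniform
variables after time $t$. If a refresh occurs in $(t,t+k]$, the two samples at
time $t+k$ agree. If not, both ages are at least $k$, and both samples equal
$(0,0)$ unless $U_{t+k}\le\phi(k)/2$. The samples thus differ with probability
at most $\phi(k)/2$, which gives Assumption~\ref{as:mix}.

Since $(1-q)^k\ge1/4$ for $k\le1/q$, a sample is nonzero with probability
\[
p=\frac14\sum_{k\ge0}q(1-q)^k\phi(k)\ge\frac{q\,\Phi(1/q)}{16}
=\frac{\psi(nq)}{16}\ge\frac{\psi(d+u)}{128}.
\]
The last step uses $nq\ge\min\{d+u,n\}/8$ and~\eqref{eq:psi}. The risk is
$f(w)=\frac{p}{2d}\norm{w-s}_2^2$, so $w^*=s$. Assumption~\ref{as:bern} holds
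with $V=2$ because $0\le h_w\le2$ on the support of $\Pi$.

Let $E$ be the event that at least $d/2$ of the types $1,\ldots,d$ do not occur
by time $n$. It holds if $j_1=0$ and there are at most $d/2$ refreshes at
times $2,\ldots,n$. If $d\ge u$, Markov's inequality gives
$\mathbb P(E)\ge1/4$. If $d<u$, then
$\mathbb P(E)\ge\frac12(1-q)^n\ge\frac12e^{-2nq}\ge\frac12\sqrt\delta$. In both
cases $\mathbb P(E)>2\delta$.

Finally, draw $s$ uniformly. Given the hidden chain and the data, the signs of
the missing types are independent and uniform. On $E$, with conditional
probability at least $1/2$, at least $d/4$ coordinates therefore satisfy
$|\widehat w_j-s_j|\ge1$, and then $f(\widehat w)\ge p/8$. This has probability
greater than $\delta$ on average over $s$, and hence for some $s$.
\end{proof}

Theorems~\ref{thm:resample} and~\ref{thm:lower} determine the minimax rate.
In particular, the rate $O(1/n)$ is attainable under weak $\phi$-mixing if and
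only if $\sum_k\phi(k)<\infty$. The same example shows that
Corollary~\ref{cor:fast} is sharp. The algorithm that starts at $0$ and records
each sign it sees has $\Reg_n\le d/2$ and $K_n\le d$ on these processes. The
corollary bounds its excess risk by $C\psi(d+\Lambda z)$, while the lower bound
is of order $\psi(d+z)$.

\section{Conclusions}

Under weak $\phi$-mixing, the cost of dependence in fast online-to-batch
conversion is the sum of the mixing coefficients up to a horizon $n/m$. Here
$m$ measures the path length of the algorithm or, after resampling, the
dimension. Neither procedure needs to know $\phi$.

Some questions are not settled here. We do not know whether the factor
$\log\log n$ in Proposition~\ref{prop:freedman} is needed, although
Proposition~\ref{prop:bernstein} shows that it is not for a fixed function. We
do not claim that~\eqref{eq:range} or Theorem~\ref{thm:strong} is minimax
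optimal when $\phi$ is not summable. Our upper bounds do not cover
$\beta$-mixing, and our lower bound concerns the weak coefficients
of~\cite{AD} rather than the classical ones.

\appendix
\section{Technical Proofs}\label{app}

We prove Proposition~\ref{prop:bernstein} by bounding a conditional second
moment and then passing to exponential moments. The second step is the
martingale John--Nirenberg argument (see~\cite{Garsia}), which we include for
completeness.

\begin{lemma}\label{lem:jn}
Let $Y_1,\ldots,Y_m$ be adapted to $(\mathcal G_s)_{s=0}^m$, with partial sums
$S_s$. Suppose $|Y_s|\le A$ and $\E[|S_m-S_s|\mid\mathcal G_s]\le A$ for all
$s$. Then $\E[\exp(|S_m|/(20A))\mid\mathcal G_0]\le2$.
\end{lemma}

\begin{proof}
The hypothesis extends to stopping times, so
$\E[|S_{T'}-S_T|\mid\mathcal G_T]\le2A$ for stopping times $T\le T'\le m$. Let
$T_0=0$, and let $T_{k+1}$ be the first $s>T_k$ with $|S_s-S_{T_k}|>4A$, or
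$\infty$ if there is none. Markov's inequality and induction give
$\mathbb P(T_k<\infty\mid\mathcal G_0)\le2^{-k}$. If $T_k=\infty$, then
$|S_m|\le5kA$. The expectation is therefore at most
$\sum_{k\ge1}2^{-k}e^{k/4}\le2$.
\end{proof}

Write $\bar g=g-\Pi g$. The next lemma is the main step.

\begin{lemma}\label{lem:variance}
Let $m\le b$ be positive integers and $t_0\ge0$. For every bounded measurable
$h$, almost surely
\[
\E\bigg[\Big(\sum_{s=t_0+1}^{t_0+m}\bar h(x_s)\Big)^2\,\Big|\,\F_{t_0}\bigg]
\le C\big(m\,\Phi(b)\,\Pi h^2+\Phi(b)^2\norm{h}_\infty^2\big).
\]
\end{lemma}

\begin{proof}
Write $\Phi=\Phi(b)$, and let $S$ be the sum. After splitting $h$ into its
positive and negative parts and rescaling, it suffices to prove
$\E[S^2\mid\F_{t_0}]\le C\Phi^2$ when
\begin{equation}\label{eq:normal}
0\le h\le1,\qquad m\,\Pi h^2\le\Phi.
\end{equation}
Let $Q$ be the least constant such that $\E[S^2\mid\F_{t_0}]\le Q^2\Phi^2$
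almost surely for all $t_0$, all $m\le b$ and all $h$
satisfying~\eqref{eq:normal}. Then $Q\le b<\infty$, and we will show that
$Q^2\le C(Q+1)$. We relabel the times as $1,\ldots,m$ and understand all
expectations to be conditional on $\F_{t_0}$. Mixing enters through the
following bound, valid for $0\le g\le1$ and any deterministic set
$T\subset\{s+1,\ldots,s+b\}$:
\begin{equation}\label{eq:mix}
\Big|\E\Big[\sum_{t\in T}\bar g(x_t)\,\Big|\,\F_s\Big]\Big|
\le\sum_{t\in T}\phi(t-s)\le\Phi.
\end{equation}

\emph{Decomposition of the values.} Put $r_l=\min\{h,2^{-l}\}$ for $l\ge0$, and
$g_i=2^i(r_{i-1}-r_i)$ for $i\ge1$. Then
\[
h=r_l+\sum_{i=1}^l2^{-i}g_i,\qquad 0\le g_i\le\mathbf 1\{h>2^{-i}\},\qquad
\sum_i4^{-i}g_i\le\tfrac43h^2.
\]
Define $c_i$ by $\E\sum_{s=1}^m(g_i(x_s)+\Pi g_i)=4^ic_i\Phi$.
By~\eqref{eq:normal} and~\eqref{eq:mix} we have $\E\sum_sh(x_s)^2\le2\Phi$, and
so $\sum_ic_i\le4$.

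\emph{Decomposition of time.} Let $D$ be the least integer with $4^D\ge m$. For
$0\le l\le D$, cut $\{1,\ldots,m\}$ into consecutive intervals of length
$4^{D-l}$, the last possibly shorter. We call these $l$-cells; there are at
most $4^l$ of them. The terms of $S^2$ with $|s-t|\le1$ contribute at most
$3\,\E\sum_s\bar h(x_s)^2\le9\Phi$. For $t\ge s+2$, let $l=l(s,t)<D$ be the
largest level at which $s$ and $t$ lie in equal or adjacent cells, and write
\[
\bar h(x_s)\bar h(x_t)
=\sum_{i\le l}2^{-i}\bar g_i(x_s)\bar r_i(x_t)
+\sum_{j\le i\le l}2^{-i-j}\bar g_i(x_s)\bar g_j(x_t)
+\bar r_l(x_s)\bar h(x_t).
\]
Let $T_1,T_2,T_3$ be the expectations of these three terms, summed over all
such pairs $(s,t)$.

\emph{The first term.} For fixed $s$ and $i$, condition on $\F_s$ and
apply~\eqref{eq:mix} to $2^ir_i$. This gives
\[
|T_1|\le\Phi\sum_i4^{-i}\,\E\sum_s|\bar g_i(x_s)|\le4\Phi^2.
\]

\emph{The second term.} For $j\le i<D$ and an $i$-cell $I$, let
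$N_j(I)=\sum_{s\in I}(g_j(x_s)+\Pi g_j)$. We have
$|I|\,\Pi g_j\le4^{D-i+j}\Pi h^2\le4\Phi$. By~\eqref{eq:mix}, each summand of
$N_j(I)$ plus the conditional expectation of the later ones is at most
$10\Phi$. Expanding an integer power over ordered tuples and conditioning
successively, we get
\[
\E N_j(I)^k\le k!\,(10\Phi)^{k-1}\,\E N_j(I).
\]
The case $k=2$ and H\"older's inequality also give
$\E N_j(I)^{4/3}\le C\Phi^{1/3}\E N_j(I)$. If $i\le l(s,t)$, then $s$ and $t$
lie in equal or adjacent $i$-cells $I,I'$. Summing over such pairs of cells
and using H\"older's inequality with exponents $4$ and $4/3$,
\[
2^{-i-j}\sum_{I,I'}\E[N_i(I)N_j(I')]
\le C\,2^{-i-j}\Phi^2(4^ic_i)^{1/4}(4^jc_j)^{3/4}
\le C\Phi^2\,2^{-(i-j)/2}(c_i+c_j).
\]
Summing over $j\le i$ gives $|T_2|\le C\Phi^2$.

\emph{The third term.} Fix $l<D$ and put $k_l=4^{D-l-1}$. For an $(l+1)$-cell
$I$, the set $T(I)$ of times $t\ge s+2$ with $l(s,t)=l$ is the same for all
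$s\in I$. It has at most $8k_l$ elements, all greater than $\max I+k_l$. Each
time belongs to at most $8$ of these sets. Define
\[
Y_I=\sum_{s\in I}\bar r_l(x_s),\qquad
\mu_I(g)=\E\Big[\sum_{t\in T(I)}\bar g(x_t)\,\Big|\,\F_{\max I}\Big],\qquad
a_l=8k_l\phi(k_l).
\]
Then
\[
T_3=\sum_{l<D}\sum_I\E\Big[Y_I\Big(\mu_I(r_l)
+\sum_{i\le l}2^{-i}\mu_I(g_i)\Big)\Big].
\]
Monotonicity of $\phi$ gives $\sum_la_l\le11\Phi$. By~\eqref{eq:mix} and the
definition of $c_i$,
\[
|\mu_I(r_l)|\le2^{-l}a_l,\qquad |\mu_I(g_i)|\le a_l,\qquad
\sum_I\E|\mu_I(g_i)|\le8\cdot4^ic_i\Phi.
\]
The function $2^lr_l$ satisfies~\eqref{eq:normal} on every subinterval of $I$,
because $k_l4^l\,\Pi h^2\le m\,\Pi h^2$. The definition of $Q$ and
Lemma~\ref{lem:jn} therefore give
\[
(\E Y_I^4)^{1/4}\le C\,2^{-l}(Q+1)\Phi.
\]
There are at most $4^{l+1}$ cells $I$, so
$\sum_I\E|Y_I\mu_I(r_l)|\le C(Q+1)\Phi a_l$. For $i\le l$, H\"older's
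inequality gives
\begin{align*}
2^{-i}\sum_I\E|Y_I\mu_I(g_i)|
&\le2^{-i}\Big(\sum_I\E Y_I^4\Big)^{1/4}
\Big(a_l^{1/3}\sum_I\E|\mu_I(g_i)|\Big)^{3/4}\\
&\le C(Q+1)\Phi\,2^{-(l-i)/2}a_l^{1/4}(c_i\Phi)^{3/4}\\
&\le C(Q+1)\Phi\,2^{-(l-i)/2}(a_l+c_i\Phi).
\end{align*}
Summing over $i\le l<D$ yields $|T_3|\le C(Q+1)\Phi^2$.

Altogether $\E S^2\le C(Q+1)\Phi^2$. Thus $Q^2\le C(Q+1)$, and $Q$ is bounded
by a universal constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bernstein}]
If $u>n$, then $\psi(u)=2$ and there is nothing to prove. Otherwise let
$b=\lfloor n/u\rfloor$, and cut $\{1,\ldots,n\}$ into at most $3u$ consecutive
blocks of length at most $b$. Let $S_I$ be the sum of $\bar h(x_s)$ over block
$I$. By Lemma~\ref{lem:variance}, each block satisfies the hypotheses of
Lemma~\ref{lem:jn} with
\[
A=C\Big(\sqrt{b\,\Phi(b)\,\Pi h^2}+\Phi(b)\norm{h}_\infty\Big).
\]
Conditioning on the blocks in turn gives
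$\E\exp(\sum_I|S_I|/(20A))\le2^{3u}$. With probability at least $1-e^{-u}$ we
therefore have $|\Pn h-\Pi h|\le80uA/n$. Since $b\le n/u$ and
$u\,\Phi(b)/n\le\psi(u)$, this is the stated bound.
\end{proof}

\end{document}
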